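# Which Risk Preferences Can Be Learned without Counterfactuals?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker keeps one propensity per action and chooses in proportion to propensities. Each action yields i.i.d. payoffs in $[0,1]$. She revises only the propensity of the action played, by a differentiable, strictly increasing function of its old value and the payoff. We characterize the rankings of lotteries that she can learn, in the sense that the probability of choosing an outranked action tends to zero almost surely. In particular, a continuous preference can be learned if and only if it respects first-order stochastic dominance.

We then require reinforcements to lie between positive constants and to have absolute slope at most $\varepsilon(\theta)$ in the propensity $\theta$, with $\varepsilon$ non-increasing. No ranking is lost if and only if $\int^\infty\varepsilon(\theta)\,d\theta/\theta$ diverges. If it converges, the continuous preferences that remain (subject to a strictness condition) belong to an explicit class with concave utilities. They form this whole class if $\varepsilon(\theta)\theta\log\theta\to\infty$, and are exactly the expected utility preferences if $\varepsilon(\theta)\theta\log\theta\to0$.

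JEL Classification: D81, D83.

Keywords: Counterfactuals, Non-Expected Utility, Reinforcement Learning, Risk Aversion.

## 1 Introduction

Consider an investor who sees only the return of the asset she holds, and who summarizes her experience of each asset in a single number. Can she end up behaving like a mean-variance investor? Can she come to maximize the median return? One number seems too little for this, since she records neither a mean, nor a variance, nor a sample size.

The question arises from Mengel and Rivas (2010, 2012). Their decision maker updates propensities subject to Anonymity, Monotonicity, Differentiability and Weak Sum. This leads them to the linear reinforcement of Roth and Erev (1995), which selects the highest expected payoff (Rustichini, 1999; Beggs, 2005). In section 3.1.2 of the working paper they try to replace Weak Sum by a concern for risk. They report that no updating rule ranks histories lexicographically by sum and variance, and they leave aside trade-offs between the two.

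We place the attitude to risk in long-run choices instead of in the ranking of finite histories. We keep the first three axioms, the separate updating of each action and the proportional choice rule, and we ask which rankings of lotteries can then be learned.

Proposition 1 gives a necessary and sufficient condition that applies to every ranking, continuous or not. For continuous preferences the only restriction is stochastic dominance. Moreover, whatever can be learned at all can be learned by a smooth rule that adds almost exactly one unit to the propensity after every payoff.

What limits the decision maker is how fast her response to payoffs may change as her propensity grows. Under linear reinforcement it does not change at all. Suppose that reinforcements lie between positive constants and change with $\theta$ at rate at most $\varepsilon(\theta)$, a non-increasing function. Call a preference *regular* if it is continuous, respects dominance, and strictly favors a higher chance of the best payoff against the worst. Propositions 1 and 2 give the following classification.

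| Condition on $\varepsilon$ | Example, for large $\theta$ | Regular preferences that can be learned |
|---|---|---|
| $\varepsilon(\theta)\theta\log\theta\to0$ | $\theta^{-2}$ | expected utility |
| $\varepsilon(\theta)\theta\log\theta\to\infty$ and $\int^\infty\varepsilon\,d\theta/\theta<\infty$ | $\theta^{-1}$, $(\log\theta)^{-2}$ | harmonic |
| $\int^\infty\varepsilon\,d\theta/\theta=\infty$ | $(\log\theta)^{-1}$ | all |

Harmonic utilities are averages of terms $x/(1+\alpha x)$, where $x$ is an expected utility and $\alpha\ge0$. They allow the Allais paradox but exclude mean-variance preferences.

The closest earlier work is Oyarzun and Sarin (2013), who give sufficient conditions for learning to converge to the choices of risk averse expected utility maximizers. Particular learning models are also known to produce other criteria (Sarin and Vahid, 1999; Beggs, 2022). We know of no earlier characterization of everything that propensity learning can produce.

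Section 2 sets up the model. Sections 3 and 4 contain the two characterizations, and section 5 applies them to risk aversion. Section 6 discusses related procedures and the limits of the results, and section 7 concludes.

## 2 The Model

Let $\mathcal L$ be the set of lotteries, that is, Borel probability measures on $[0,1]$. It is compact and metrizable in the weak topology. We write $\mu(f)=\int f\,d\mu$, denote the sure payoff $z$ by $\delta_z$, and put $\beta_q=q\delta_1+(1-q)\delta_0$. *Dominance* means first-order stochastic dominance. A function or a preference on $\mathcal L$ is *monotone* if it weakly respects dominance.

There are $n\ge2$ actions. Action $i$ yields payoffs with law $\mu_i$, independently across plays and actions. An *updating rule* is a differentiable function $g:(0,\infty)\times[0,1]\to(0,\infty)$ that is strictly increasing in each argument. In period $t$, action $i$ is played with probability

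$$p_i^t=\frac{\theta_i^t}{\sum_j\theta_j^t}.$$

If it pays $\pi$, then $\theta_i^{t+1}=g(\theta_i^t,\pi)$ and the other propensities are unchanged. The *reinforcement* is $u(\theta,\pi)=g(\theta,\pi)-\theta$, and we write $u_\theta=u(\theta,\cdot)$.

A *ranking* $\succ$ is any set of ordered pairs of lotteries.

**Definition 1.** *The rule $g$ learns $\succ$ if, for all $n$, all $\mu_1,\dots,\mu_n$ and all $\theta^0\in(0,\infty)^n$, $\mu_i\succ\mu_j$ implies that $p_j^t\to0$ almost surely.*

A *preference* is a complete and transitive relation $\succsim$ on $\mathcal L$. To learn it is to learn its strict part. It is *regular* if it is continuous and monotone and $\beta_q\succ\beta_{q'}$ for $q>q'$. In that case each $\mu$ is indifferent to a unique $\beta_{q(\mu)}$, and $q(\cdot)$ is a continuous utility for $\succsim$.

The next axiom limits how much the response to a payoff may depend on the current propensity. Throughout, $\varepsilon:(0,\infty)\to(0,1]$ is non-increasing, and

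$$I(\varepsilon)=\int_1^\infty\frac{\varepsilon(\theta)}{\theta}\,d\theta .$$

**Axiom ($\varepsilon$-Steadiness).** *There are constants $0<c<C$ such that $c\le u\le C$, and $|\partial u/\partial\theta|\le\varepsilon(\theta)$ everywhere.*

The linear rules $u=\lambda\pi+\rho$ with $\lambda,\rho>0$ are $\varepsilon$-steady for every $\varepsilon$.

## 3 Rankings That Can Be Learned

We use the exponential embedding of Athreya and Karlin (1968) and Rubin (see Davis, 1990). Independently for each action $i$, draw i.i.d. payoffs $\pi_1,\pi_2,\dots$ from $\mu_i$ and independent unit exponentials $\xi_0,\xi_1,\dots$. Put

$$x_0=\theta_i^0,\qquad x_{m+1}=g(x_m,\pi_{m+1}),\qquad \Gamma_m=\sum_{l<m}\frac{\xi_l}{x_l}.$$

We add the subscript $i$ when needed. Merge the $n$ sequences $(\Gamma_{i,m})_{m\ge1}$ in increasing order. By lack of memory, the successive labels have the law of the decision maker's choices.

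Define

$$S_i(y)=\sum_{m:\,x_{i,m}<y}\frac1{x_{i,m}}.$$

Below, $O(1)$ denotes a term whose absolute value is bounded by an almost surely finite random constant. The first lemma reduces learning to a comparison of these sums.

**Lemma 1.** *Suppose $0<c\le u\le C$. Almost surely, $p_j^t/p_i^t\to0$ if and only if $S_j(y)-S_i(y)\to\infty$ as $y\to\infty$.*

*Proof.* For each action, $x_0+cm\le x_m\le x_0+Cm$. Hence $\sum1/x_m=\infty$ and $\sum1/x_m^2<\infty$. Expanding $\log x_{m+1}-\log x_m$ and summing gives, for $y\ge1$,

$$\sum_{x_m<y}\frac{u(x_m,\pi_{m+1})}{x_m}=\log y+O(1).\tag{1}$$

The martingale $\sum(\xi_m-1)/x_m$ is bounded in $L^2$, so $\Gamma_m=S(x_m)+O(1)\to\infty$. Let $X(s)=x_m$ for $\Gamma_m\le s<\Gamma_{m+1}$. Then $S(X(s))=s+O(1)$ for each action, and so

$$S_j(X_j(s))-S_i(X_j(s))=S_i(X_i(s))-S_i(X_j(s))+O(1).$$

By (1), for $1\le y\le z$ the difference $S_i(z)-S_i(y)$ lies between $C^{-1}\log(z/y)$ and $c^{-1}\log(z/y)$, up to $O(1)$. Thus the right side tends to $+\infty$ if and only if $X_i/X_j\to\infty$.

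The left side tends to $+\infty$ if and only if $S_j-S_i$ does. Indeed, $X_j$ increases to infinity in steps of at most $C$, and $S_i,S_j$ vary by $o(1)$ across such a step. □

Next we reduce a comparison of utilities to finitely many comparisons of expectations. A *test* is a list $\tau=(f_0,\dots,f_d)$ of smooth non-decreasing functions on $[0,1]$, with $f_0=1$. A lottery $\mu$ *passes* if $\mu(f_r)\ge1$ for all $r$, and *fails* if $\mu(f_r)\le0$ for some $r$. It may do neither. Let $\|\tau\|=\max_r\sup|f_r|$.

**Lemma 2.** *Let $W:\mathcal L\to\mathbb R$ be continuous and monotone. There are tests $\tau_1,\dots,\tau_N$ such that, whenever $W(\mu)-W(\nu)\ge2$, there is an $l$ for which $\mu$ passes $\tau_l$ and $\nu$ fails each of $\tau_1,\dots,\tau_l$.*

*Proof.* Fix $\sigma\in\mathcal L$. No member $\nu$ of the compact set $\{W\le W(\sigma)-1\}$ dominates $\sigma$. Hence, for each such $\nu$, some smooth non-decreasing $f$ has $\sigma(f)>\nu(f)$. After a positive affine transformation, $\sigma(f)=2$ and $\nu(f)=-1$.

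By compactness, finitely many such functions $f_1,\dots,f_d$, together with $f_0=1$, form a test $\tau_\sigma$ that every member of the set fails. If the set is empty, take $d=0$. The set

$$O_\sigma=\{\mu:\ W(\mu)<W(\sigma)+1,\ \ \mu(f_r)>1\text{ for }1\le r\le d\}$$

is an open neighborhood of $\sigma$, and its members pass $\tau_\sigma$.

Take a finite cover $O_{\sigma_1},\dots,O_{\sigma_N}$ of $\mathcal L$, ordered so that $W(\sigma_1)\ge\dots\ge W(\sigma_N)$, and let $\tau_l=\tau_{\sigma_l}$. If $\mu\in O_{\sigma_l}$ and $W(\nu)\le W(\mu)-2$, then $W(\nu)<W(\sigma_{l'})-1$ for all $l'\le l$. □

A single propensity can carry out a test. If reinforcements are close to one, the fractional part of the propensity moves slowly around a circle. We place on the circle one gate for each $f_r$, where the motion is driven by $f_r(\pi)$. The net flow through all gates must be the same. So a lottery that passes gains propensity steadily, while a lottery that fails at even one gate gains almost nothing. The gate for $f_0$ prevents losses.

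To keep the rule strictly increasing in the payoff we add a small term. Fix a smooth probability density $\varrho$ supported in $(0,1)$, and let

$$\zeta(\theta)=\frac14\int_\theta^\infty e^{-z}\int\varepsilon(z+h)\varrho(h)\,dh\,dz .$$

Then $\zeta$ is smooth, $0<\zeta(\theta)\le e^{-\theta}\varepsilon(\theta)/4$ and $|\zeta'|\le\varepsilon/4$. The following lemma is proved in Appendix 8.1.

**Lemma 3.** *Suppose $I(\varepsilon)=\infty$. Let $\tau$ be a test and let $w,Y\ge1$. There are a compact interval $J\subset(Y,\infty)$ and a smooth function $v(\theta,\pi)$ with the following properties. The function $v$ vanishes for $\theta\notin J$, is non-decreasing in $\pi$, and satisfies $|v|,|\partial v/\partial\theta|\le\varepsilon(\theta)/4$.*

*Moreover, take any reinforcement with values in $[1/2,3/2]$ that equals $1+\zeta(\theta)\pi+v$ for $\theta\in J$, any lottery $\mu$ and any $x_0\le Y$. Put*

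$$B(z)=\sum_{x_m<z}\frac{\mu(v(x_m,\cdot))}{x_m}.$$

*There is a random variable $Z\ge0$ with $EZ\le Y^{-2}$ such that:*

*(i) $-Z\le B(z)\le3\|\tau\|w$ for all $z$;*

*(ii) if $\mu$ fails $\tau$, then $B(z)\le Z$ for all $z$;*

*(iii) if $\mu$ passes $\tau$, then $B(z)\ge w/2$ for all $z>\max J$.*

We can now state the first characterization.

**Proposition 1.** *Let $I(\varepsilon)=\infty$. For any ranking $\succ$ the following are equivalent.*

*(a) Some updating rule learns $\succ$.*

*(b) There are continuous monotone functions $W_k:\mathcal L\to\mathbb R$ such that $W_k(\mu)-W_k(\nu)\to\infty$ whenever $\mu\succ\nu$.*

*(c) Some infinitely differentiable $\varepsilon$-steady rule with $|u(\theta,\pi)-1|\le\varepsilon(\theta)/2$ learns $\succ$.*

In (a), reinforcements may be negative or unbounded.

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* Let $\Gamma_m^\mu$, $m\ge1$, be the variable $\Gamma_m$ for lottery $\mu$ and $x_0=1$. It equals $\xi_0+R$, with $R\ge0$ independent of $\xi_0$. Therefore

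$$G(s):=P(\Gamma_m^\mu>s)=E\min\{1,e^{R-s}\}.$$

This function is continuous, is strictly decreasing where it is below one, and satisfies $G(s+d)\ge e^{-d}G(s)$ for $d\ge0$. In particular, $\Gamma_m^\mu$ has a unique median. Call it $-W_m(\mu)$.

The variable $\Gamma_m$ is a continuous function of finitely many payoffs and exponentials. So its law, and hence its unique median, depends continuously on $\mu$. Since $g$ is increasing in both arguments, $\Gamma_m$ is non-increasing in the payoffs. Thus $W_m$ is continuous and monotone.

Let $\mu\succ\nu$, and take two actions with these lotteries and $\theta^0=(1,1)$. Since $p_2^t\to0$, the martingale law of large numbers shows that the frequency of action 2 tends to zero. Hence, almost surely, $\Gamma_m^\mu<\Gamma_m^\nu$ for all large $m$. Comparing these two independent variables with the median of the second gives

$$\tfrac14\exp\bigl(-\max\{W_m(\mu)-W_m(\nu),0\}\bigr)\le P(\Gamma_m^\mu\ge\Gamma_m^\nu)\to0 .$$

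This proves (b).

*(b) implies (c).* For each $k$, Lemma 2 applied to $W_k$ gives tests $\tau_{k,1},\dots,\tau_{k,N_k}$. We call these stage $k$. Define weights backwards by

$$w_{k,l}=2+6\sum_{l'>l}\|\tau_{k,l'}\|\,w_{k,l'} .$$

Enumerate the pairs $(k,l)$ lexicographically as $b=1,2,\dots$. Apply Lemma 3 to each $(\tau_b,w_b)$ in turn, with $Y_b\ge b$ beyond all earlier intervals, to obtain $J_b$ and $v_b$. Set

$$u(\theta,\pi)=1+\zeta(\theta)\pi+\sum_b v_b(\theta,\pi).$$

The intervals are disjoint and tend to infinity. Hence $u$ is smooth, $|u-1|\le\varepsilon/2$, $|\partial u/\partial\theta|\le\varepsilon/2$ and $\partial u/\partial\pi>0$. So $g=\theta+u$ is an $\varepsilon$-steady updating rule.

In (1), replace each reinforcement by its conditional mean. This changes the sum by an $L^2$-bounded martingale. Since $\sum\zeta(x_m)/x_m<\infty$, we obtain

$$S_i(z)=\log z-\sum_bB_{i,b}(z)+O(1),$$

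where $B_{i,b}$ is the sum in Lemma 3 for action $i$ and the function $v_b$.

Let $\mu_i\succ\mu_j$, and let $D_k(z)$ be the sum of $B_{i,b}(z)-B_{j,b}(z)$ over stage $k$. Then

$$S_j(z)-S_i(z)=\sum_kD_k(z)+O(1).$$

Each $D_k$ is bounded. We may therefore discard finitely many stages, and assume that $W_k(\mu_i)-W_k(\mu_j)\ge2$ and $\theta_i^0,\theta_j^0\le Y_b$ in those that remain. Let $Z^{(k)}$ be the sum of the error variables of both actions over stage $k$. Since $\sum Y_b^{-2}<\infty$, we have $\sum_kZ^{(k)}<\infty$ almost surely.

Fix $k$, and take $l$ from Lemma 2 for the pair $(\mu_i,\mu_j)$. If $z\le\max J_{k,l}$, only the first $l$ tests of the stage contribute, and $\mu_j$ fails all of them. By (i) and (ii), $D_k(z)\ge-Z^{(k)}$. If $z>\max J_{k,l}$, then (iii) also applies, and

$$D_k(z)\ge\frac{w_{k,l}}2-3\sum_{l'>l}\|\tau_{k,l'}\|w_{k,l'}-Z^{(k)}=1-Z^{(k)}.$$

Hence $\sum_kD_k(z)\to\infty$, and Lemma 1 gives $p_j^t\to0$. □

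### 3.1 Discussion of Condition (b)

For continuous preferences the condition takes a familiar form.

**Corollary 1.** *A continuous preference is learned by some updating rule if and only if it is monotone.*

*Proof.* Condition (b) rules out $\nu\succ\mu$ when $\mu$ dominates $\nu$. Conversely, a continuous preference on the compact metric space $\mathcal L$ has a continuous utility $V$ (Debreu, 1954). If the preference is monotone, take $W_k=kV$. □

Continuity is not necessary. If $V$ is the pointwise limit of continuous monotone functions $V_k$, then $W_k=kV_k$ satisfies (b). Averaging the quantile function over $[1/2-1/k,\,1/2]$ shows that maximization of the lower median can be learned. Averaging it over $[0,1/k]$ does the same for the maxmin criterion.

## 4 Slowly Changing Reinforcement

We now suppose that $I(\varepsilon)<\infty$. In this case learning is decided by a deterministic integral,

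$$\Phi_\mu(y)=\int_1^y\frac{d\theta}{\theta\,\mu(u_\theta)} .$$

**Lemma 4.** *Let $I(\varepsilon)<\infty$. An $\varepsilon$-steady rule learns $\succ$ if and only if $\Phi_\nu(y)-\Phi_\mu(y)\to\infty$ whenever $\mu\succ\nu$.*

*Proof.* For an action with lottery $\mu$, steadiness gives

$$\Phi_\mu(x_{m+1})-\Phi_\mu(x_m)=\frac{u(x_m,\pi_{m+1})}{x_m\,\mu(u_{x_m})}+O\Bigl(\frac{\varepsilon(x_m)}{x_m}+\frac1{x_m^2}\Bigr).$$

The remainders are summable, because $x_m\ge x_0+cm$ and $\varepsilon(\theta)/\theta$ is non-increasing and integrable at infinity. The main term has conditional mean $1/x_m$ and conditional variance $O(x_m^{-2})$. Thus $S(y)=\Phi_\mu(y)+O(1)$. Now apply Lemma 1, with $n=2$ for necessity. □

Since $\Phi_\mu$ adds up reciprocals of expected utilities, we call the resulting preferences harmonic. Let $\mathcal A$ be the set of non-decreasing right-continuous functions $a:[0,1]\to[0,1]$ with $a(1)=1$. These are distribution functions, and $\mathcal A$ is compact and metrizable under weak convergence. Put $\varphi_\alpha(x)=x/(1+\alpha x)$. For a probability measure $Q$ on $\mathcal A\times[0,K]$, with $K<\infty$, let

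$$V_Q(\mu)=\int\varphi_\alpha(\mu(a))\,dQ(a,\alpha),\qquad \bar a(\pi)=\int a(\pi)\,dQ,\qquad h(q)=\int\varphi_\alpha(q)\,dQ .$$

**Definition 2.** *A preference is harmonic if it is represented by some $V_Q$ for which $\bar a$ is continuous and $\bar a(0)=0$.*

On $[0,1]$ the function $\varphi_\alpha$ is concave, with slope between $(1+K)^{-2}$ and $1$. So, for every $Q$, the utility $V_Q$ is concave and $h$ is continuous and strictly increasing. Since every $a$ is non-decreasing, we also have

$$|V_Q(\mu)-V_Q(\nu)|\le E|\bar a(X)-\bar a(X')|\quad\text{for any }X\sim\mu,\ X'\sim\nu,\tag{2}$$

$$V_Q(\mu)-V_Q(\nu)\ge(1+K)^{-2}\bigl(\mu(\bar a)-\nu(\bar a)\bigr)\quad\text{if }\mu\text{ dominates }\nu.\tag{3}$$

Under Definition 2, (2) shows that $V_Q$ is continuous, and $V_Q(\beta_q)=h(q)$. Harmonic preferences are therefore regular.

Given an $\varepsilon$-steady rule, write

$$u_\theta=u_\theta(0)\,(1+\alpha_\theta a_\theta),$$

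where $a_\theta(0)=0$, $a_\theta(1)=1$ and $0<\alpha_\theta\le K:=C/c$. Give $[1,y]$ the measure $\alpha_\theta\,d\theta/(\theta u_\theta(0))$, and call its mass $M(y)$. Let $Q_y$ be its normalized image under $\theta\mapsto(a_\theta,\alpha_\theta)$. The identity $1/(1+\alpha x)=1-\alpha\varphi_\alpha(x)$ gives

$$\Phi_\nu(y)-\Phi_\mu(y)=M(y)\bigl[V_{Q_y}(\mu)-V_{Q_y}(\nu)\bigr].\tag{4}$$

**Lemma 5.** *Let $I(\varepsilon)<\infty$, and let an $\varepsilon$-steady rule learn a regular preference. If $Q_{y_k}\to Q$ weakly along a sequence $y_k\to\infty$, then $Q$ meets the conditions of Definition 2 and $V_Q$ represents the preference.*

*Proof.* Let $\mu$ be atomless. Then $a\mapsto\mu(a)$ is continuous, so $V_{Q_{y_k}}(\mu)\to V_Q(\mu)$. Also $V_{Q_{y_k}}(\beta_q)\to h(q)$, because $\beta_q(a_\theta)=q$.

By Lemma 4 and (4), $V_Q(\mu)\ge h(q)$ for $q<q(\mu)$, and $V_Q(\mu)\le h(q)$ for $q>q(\mu)$. Since always $h(0)\le V_Q\le h(1)$, we obtain

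$$V_Q(\mu)=h(q(\mu))\quad\text{for atomless }\mu.\tag{5}$$

For $0<z<1$, consider the uniform lotteries on $[z,z+d]$ and $[z-d,z]$. By (5), both of their utilities tend to $h(q(\delta_z))$ as $d\to0$. By (3), $\bar a$ has no jump at $z$. The same argument applies at $z=1$, with $\delta_1$ as the upper lottery, since $V_Q(\delta_1)=h(1)$. Finally, the utility of the uniform lottery on $[0,d]$ is at least $\bar a(0+)/(1+K)$ and tends to $h(0)=0$.

So $\bar a$ is continuous and vanishes at zero. Hence $V_Q$ is continuous, and (5) extends to all lotteries by density. □

**Proposition 2.** *Let $I(\varepsilon)<\infty$ and let $\succsim$ be regular.*

*(a) If an $\varepsilon$-steady rule learns $\succsim$, then $\succsim$ is harmonic. If $\succsim$ is an expected utility preference, some $\varepsilon$-steady rule learns it.*

*(b) If $\varepsilon(\theta)\theta\log\theta\to\infty$, some $\varepsilon$-steady rule learns $\succsim$ if and only if $\succsim$ is harmonic.*

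*(c) If $\varepsilon(\theta)\theta\log\theta\to0$, some $\varepsilon$-steady rule learns $\succsim$ if and only if $\succsim$ is an expected utility preference.*

*Proof.* (a) The measures $Q_y$ live on a compact metric space, so Lemma 5 gives the first claim.

For the second, regularity lets us take the utility index $f$ to be continuous and non-decreasing, with $f(0)=0$ and $f(1)=1$. For $k\ge0$ choose a smooth strictly increasing $f_k$ with $\|f_k-f\|_\infty\le\varepsilon(k+1)/8$. As $\theta$ crosses $[k,k+1]$, move $u_\theta$ along the segment from $1+f_k$ to $1+f_{k+1}$. Use a smooth weight with slope at most 2 that is constant near the endpoints. Then $|\partial u/\partial\theta|\le\varepsilon/2$ and $u_\theta\to1+f$ uniformly, so Lemma 4 applies.

(b) It remains to construct a rule for each harmonic preference. This is done in Appendix 8.2.

(c) Only necessity remains. Since $\delta_1\succ\delta_0$, Lemma 4 and (4) give $M(y)\to\infty$. If $\alpha_\theta\to0$, every limit point $Q$ is therefore concentrated on $\{\alpha=0\}$. By Lemma 5, $\mu(\bar a)$ represents the preference.

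Otherwise, take $y_k\to\infty$ with $(a_{y_k},\alpha_{y_k})\to(a,\alpha)$ and $\alpha>0$. Fix $R>1$. For $\theta\in[y_k^{1/R},y_k]$,

$$\|u_\theta-u_{y_k}\|_\infty\le\int_{y_k^{1/R}}^{y_k}\varepsilon(z)\,dz=o(1)\log R\to0 .$$

So $(a_\theta,\alpha_\theta)\to(a,\alpha)$ uniformly on these intervals. For large $k$,

$$M(y_k)\ge\frac{\alpha}{2C}\Bigl(1-\frac1R\Bigr)\log y_k,\qquad M(y_k^{1/R})\le\frac{K}{cR}\log y_k .$$

Since $R$ is arbitrary, $Q_{y_k}$ converges to the point mass at $(a,\alpha)$. By Lemma 5, $\varphi_\alpha(\mu(a))$ represents the preference, and hence so does $\mu(a)$. □

### 4.1 Discussion of Harmonic Preferences

Harmonic preferences can violate the independence axiom in the way found by Allais (1953).

**Example 1.** Write $\bar\mu$ for the mean of $\mu$, and let

$$V(\mu)=\mu(\min\{2\pi,1\})+\frac{\bar\mu}{1+\bar\mu}.$$

This is $2V_Q$ for a measure $Q$ with two atoms. A sure payoff of $1/2$ has utility $4/3$, and beats $\beta_{0.8}$, which has utility $56/45$. Now divide both winning probabilities by four, paying zero otherwise. The utilities become $13/36$ and $11/30$, so the ranking is reversed.

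However, every departure from expected utility in this class involves a strict taste for mixtures.

**Corollary 2.** *Let $\succsim$ be regular and not an expected utility preference. Suppose that $\mu\sim\nu$ implies $\mu\succsim\frac12\mu+\frac12\nu$. Then some $\varepsilon$-steady rule learns $\succsim$ if and only if $I(\varepsilon)=\infty$.*

*Proof.* By Proposition 1, Corollary 1 and Proposition 2(a), it suffices to show that $\succsim$ is not harmonic. Suppose that it is, with measure $Q$. Then $Q(\alpha>0)>0$, since otherwise $V_Q$ is linear.

If $\mu\sim\nu$, the hypothesis and the strict concavity of $\varphi_\alpha$ force $\mu(a)=\nu(a)$ for almost every $(a,\alpha)$ with $\alpha>0$. Let $f$ be the conditional mean of $a$ given $\alpha>0$, so that $f(0)=0$ and $f(1)=1$. Taking $\nu=\beta_{q(\mu)}$ gives $\mu(f)=q(\mu)$. This is an expected utility representation, a contradiction. □

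The corollary covers every regular betweenness preference (Dekel, 1986) other than expected utility. It also shows that the hypothesis $I(\varepsilon)=\infty$ in Proposition 1 cannot be weakened.

## 5 Mean and Variance

We return to the two forms of risk aversion discussed by Mengel and Rivas.

**Proposition 3.** *(a) The ranking by higher mean, with ties broken by lower variance, is learned by*

$$g(\theta,\pi)=\theta+1+\pi-\frac{\pi^2}{4\log(e+\theta)}.$$

*(b) Let $k>0$. The preference with utility $\bar\mu-k\operatorname{Var}(\mu)$ is learned by some updating rule if and only if $k\le1/2$. In that case it is learned by some $\varepsilon$-steady rule if and only if $I(\varepsilon)=\infty$.*

*Proof.* (a) This is an updating rule, and it is steady for $\varepsilon=\min\{1,1/\theta\}$. If $\bar\mu>\bar\nu$, then $1/\nu(u_\theta)-1/\mu(u_\theta)$ has a positive limit. If the means agree and $\mu$ has the lower variance, this difference is at least

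$$\frac{\operatorname{Var}(\nu)-\operatorname{Var}(\mu)}{16\log(e+\theta)}.$$

In both cases its integral against $d\theta/\theta$ diverges, so Lemma 4 applies.

(b) The derivative of the utility at $\sigma$ in the direction $\mu-\nu$ is $(\mu-\nu)(f)$, where $f(\pi)=\pi-k\pi^2+2k\bar\sigma\pi$. If $k\le1/2$, then $f$ is non-decreasing for every $\sigma$, so the utility is monotone. Its value at $\beta_q$ is strictly increasing in $q$, so the preference is regular.

If $k>1/2$ and $p>0$ is small, the utility of $(1-p)\delta_0+p\delta_z$ decreases in $z$ near $z=1$. Corollary 1 now gives the first claim.

The utility is a linear function of $\mu$ plus $k\bar\mu^2$. It is thus convex, and strictly so between lotteries with different means. The lottery $\delta_{1/2}$ is indifferent to some $\beta_q$ with $q>1/2$, and their mixture is strictly worse. So the preference is not expected utility, and Corollary 2 applies. □

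## 6 Relation to Other Procedures and Further Discussion

### 6.1 Comparison with the Literature

Rustichini (1999) and Beggs (2005) study reinforcements that do not depend on the propensity. The limit criterion is then expected reinforcement, as in the first row of our classification. Oyarzun and Sarin (2013) characterize the rules that move towards safer actions in expectation, and give conditions for convergence to risk averse expected utility choices. Sarin and Vahid (1999) obtain maxmin choices from a myopic rule, and Beggs (2022) obtains recursive preferences from learning with reference points. Our results go in both directions: they construct a rule for every ranking in a class, and show that no rule of the stated kind learns anything outside it.

Bandit algorithms can optimize nonlinear criteria, with finite-time guarantees (Tran-Thanh and Yu, 2014; Zimin, Ibsen-Jensen and Chatterjee, 2014; Cassel, Mannor and Zeevi, 2023). They keep sample sizes together with empirical moments or distributions. Corollary 1 shows that, for long-run choice under a continuous monotone criterion, one monotonically updated number per action suffices, with a choice rule that does not depend on the criterion.

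Besides the exponential embedding, two of our devices have precedents. Lemma 2 is in the spirit of max-min approximations of monotone functions (Sill, 1998). The periodic functions $\psi_r$ in Appendix 8.1 are correctors of the kind used in homogenization (Bensoussan, Lions and Papanicolaou, 1978).

### 6.2 Limits of the Results

The results are asymptotic. The rules built for Proposition 1 may learn very slowly, and they rely on the propensity being recorded precisely. We take proportional choice as given, and do not study other choice rules. When $I(\varepsilon)<\infty$ but neither limit in Proposition 2 holds, we show only that the learnable regular preferences lie between the expected utility class and the harmonic class.

## 7 Conclusions

Without Weak Sum, monotone updating and proportional choice restrict a continuous long-run preference only through stochastic dominance. Further restrictions come from limiting how the response to payoffs changes with the propensity. For reinforcements between positive constants, an integral test decides whether such a limit has any effect. When it does, Allais-type behavior may remain possible, but a fixed penalty on variance does not.

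## 8 Appendix

### 8.1 Proof of Lemma 3

*The gates.* Choose smooth 1-periodic functions $\chi_0,\dots,\chi_d\ge0$ that sum to one, each equal to one on some open interval. Put

$$F(\theta,\pi)=\sum_r\chi_r(\theta)f_r(\pi),\qquad \bar F(\theta)=\mu(F(\theta,\cdot)).$$

Let $\kappa_r\ge0$ be smooth and 1-periodic, with integral one over a period, and zero wherever $\chi_r\ne1$. Then $\kappa_r\bar F=\mu(f_r)\kappa_r$. Let $\psi_r$ be a periodic primitive of $1-\kappa_r$. In this proof the constants in $O(\cdot)$ are deterministic and depend only on $\tau$ and these functions.

*The amplitude.* For $\gamma\in(0,1)$, $y>\max\{Y,18\}$ and $y'\ge y+1$, let

$$\eta(\theta)=\gamma\int\varepsilon(\theta+h)\,\mathbf 1\{y+1\le\theta+h\le y'\}\,\varrho(h)\,dh,\qquad \omega(\theta)=\frac{\eta(\theta)}{\theta}.$$

The function $\eta$ is smooth and vanishes outside $J=[y,y']$. It satisfies $0\le\eta\le\gamma\varepsilon$ and $|\eta'|\le\gamma\|\varrho'\|_1\varepsilon$. Its total variation is at most 2, so that of $\omega$ is at most $3/y$.

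As $y'$ grows, $\int\omega$ rises continuously from zero. It tends to infinity because $I(\varepsilon)=\infty$. Given $\gamma$ and $y$, choose $y'$ so that $\int\omega=w$, and set $v=\eta F$. For small $\gamma$, this $v$ has the required bounds. It is non-decreasing in $\pi$ because every $f_r$ is.

*Proof of (iii) and the upper bound in (i).* The steps $x_{m+1}-x_m$ lie in $[1/2,3/2]$, and $x_0<y$. The bound on the variation of $\omega$ gives

$$\Bigl|\sum_m\omega(x_m)(x_{m+1}-x_m)-w\Bigr|\le\frac32\cdot\frac3y\le\frac w4 .$$

Hence $w/2\le\sum_m\omega(x_m)\le3w$. Both claims follow from

$$B(z)=\sum_{x_m<z}\omega(x_m)\bar F(x_m),$$

since $|\bar F|\le\|\tau\|$ always, and $\bar F\ge1$ if $\mu$ passes.

*Proof of (ii) and the lower bound in (i).* For $x_m\in J$, periodicity and Taylor's formula give

$$\psi_r(x_{m+1})-\psi_r(x_m)=\bigl(1-\kappa_r(x_m)\bigr)v(x_m,\pi_{m+1})+O\bigl(\eta(x_m)^2+\zeta(x_m)\bigr).$$

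Divide by $x_m$, and sum over the consecutive indices with $x_m\in J$ and $x_m<z$. The left side is $O(1/y)$ by summation by parts, since $\psi_r$ is bounded and $1/x_m$ decreases. The remainders add up to $O(\gamma w+1/y)$.

Now replace $v(x_m,\pi_{m+1})$ by its conditional mean $\eta(x_m)\bar F(x_m)$. This changes the sum by a martingale whose total variance is $O(1/y)$, because $\sum_{x_m\ge y}x_m^{-2}=O(1/y)$. By Doob's inequality, its maximal absolute value has expectation $O(y^{-1/2})$.

Put $H_r(z)=\sum_{x_m<z}\omega(x_m)\kappa_r(x_m)\ge0$. We have shown that

$$Z:=\max_r\sup_z\bigl|B(z)-\mu(f_r)H_r(z)\bigr|\quad\text{satisfies}\quad EZ=O(\gamma w+y^{-1/2}).$$

The bound is uniform in $\mu$, $x_0$, $y'$ and the reinforcement outside $J$. Take $\gamma$ small and $y$ large, so that $EZ\le Y^{-2}$. The choice $r=0$ gives $B\ge-Z$. Any $r$ with $\mu(f_r)\le0$ gives $B\le Z$. □

### 8.2 Proof of Proposition 2(b)

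Let $V=V_Q$ be as in Definition 2, where we may assume $K\ge1$.

*Approximation.* The pairs $(a,\alpha)$ with $a$ smooth and strictly increasing, $a(0)=0$ and $\alpha>0$ are dense in $\mathcal A\times[0,K]$. So there are probability measures $Q^k\to Q$, each supported on finitely many such pairs.

Fix $\mu$. Since $\bar a$ is continuous and $\bar a(0)=0$, $Q$-almost every $a$ vanishes at zero and is continuous at each of the countably many atoms of $\mu$. At such an $a$, the map $(a,\alpha)\mapsto\varphi_\alpha(\mu(a))$ is continuous. Hence $V_{Q^k}(\mu)\to V(\mu)$ for every $\mu$.

*Loops.* Put

$$c_k=\Bigl(\int\alpha^{-1}\,dQ^k\Bigr)^{-1}\le K,\qquad \gamma_k=\frac{c_k}{2Kk}.$$

Choose a smooth path of functions $P_k(r)$, $0\le r\le1$, that equals $1+\pi$ near both ends. For each atom $(a,\alpha)$ of $Q^k$, it rests at $1+\alpha a$ for a time $(1-\gamma_k)c_kQ^k\{(a,\alpha)\}/\alpha$. These times add up to $1-\gamma_k$. It spends the remaining time at $1+\pi$ or on segments joining the resting points.

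Each $P_k(r)$ is strictly increasing in $\pi$, with values in $[1,1+K]$. The identity behind (4) gives, for fixed $\mu,\nu$ and $k\to\infty$,

$$\int_0^1\Bigl[\frac1{\nu(P_k(r))}-\frac1{\mu(P_k(r))}\Bigr]dr=c_k\bigl(V(\mu)-V(\nu)+o(1)\bigr).\tag{6}$$

*The rule.* Let $L_k=\sup|\partial P_k/\partial r|$ and $d_k=\min\{1,c_1,\dots,c_k\}$. In the variable $s=\log\theta$, steadiness requires $|\partial u/\partial s|\le\Lambda(s)/s$, where $\Lambda(s)=se^s\varepsilon(e^s)\to\infty$.

Choose numbers $s_j$ and non-decreasing indices $k(j)\to\infty$ such that, with $k=k(j)$,

$$s_{j+1}=\Bigl(1+\frac{d_k}{k}\Bigr)s_j,\qquad d_ks_j\ge k,\qquad \inf_{s\ge s_j}\Lambda(s)\ge\frac{4kL_k}{d_k}.$$

To do so, start with $k=1$ and $s_1$ large, and raise $k$ by one as soon as the two inequalities hold for $k+1$. This always happens eventually, because $s_j$ grows geometrically while $k$ is fixed. Note that $s_j\to\infty$.

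Let $u_\theta=1+\pi$ for $s\le s_1$. As $s$ crosses $[s_j,s_{j+1}]$, let $u_\theta$ run through $P_{k(j)}(r)$, with $r$ linear in $s$. On this interval $s\le2s_j$, so

$$\Bigl|\frac{\partial u}{\partial s}\Bigr|\le\frac{kL_k}{d_ks_j}\le\frac{\Lambda(s)}{2s}.$$

Thus $|\partial u/\partial\theta|\le\varepsilon/2$, and $\theta+u$ is a smooth $\varepsilon$-steady updating rule.

*Learning.* Let $\Delta=V(\mu)-V(\nu)>0$. For all large $k$, the integral in (6) is at least $c_k\Delta/2$. Its integrand is always at most one in absolute value. Take $\log y\in[s_j,s_{j+1}]$ and $k=k(j)$. The completed loops contribute at least $d_ks_j\Delta/2-O(1)$ to $\Phi_\nu(y)-\Phi_\mu(y)$. The unfinished loop subtracts at most $d_ks_j/k$. Hence

$$\Phi_\nu(y)-\Phi_\mu(y)\ge d_ks_j\Bigl(\frac\Delta2-\frac1k\Bigr)-O(1)\to\infty .$$

By Lemma 4, the rule learns the preference. □
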